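# Feeding the Whole Flock: Controlling Many Axes of Meta-Evaluation by Rounding to Small Maximal Correlation

Claude

*Autonomous unpublished manuscript*

## Abstract

The verdict of a machine translation meta-evaluation depends on the systems in its pool. Shayegh and Kazemi (2026) reweight these systems to control one axis of the dependence, the adequacy–fluency balance. We show that any number of axes can be controlled together, to any fixed accuracy, in polynomial time. This follows from a general rounding theorem. Suppose a polytope of symmetric distributions on pairs of $K$ items contains a product distribution. Then a member with maximal correlation at most $\varepsilon$ can be found in time $K^{O(1/\varepsilon)}$ times a polynomial, with arbitrarily small loss in a given convex cost. Its marginal is a system weighting that reproduces every variance within a factor $1\pm\varepsilon$, and the pairwise accuracy of every scorer within $O(\varepsilon\log^2(1/\varepsilon))$. The method also controls soft pairwise accuracy and the sensitivity of scorer comparisons to system selection. Under the exponential time hypothesis, the exponent $1/\varepsilon$ is optimal, and no polynomial-time analogue exists for total variation distance.

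## 1 Introduction

Meta-evaluation ranks automatic scorers by how well they agree with human judgments on a pool of machine translation (MT) systems. The ranking reflects the pool as well as the scorers. For example, a pool whose systems differ mainly in adequacy rewards scorers that track adequacy (Shayegh et al., 2025).

Shayegh and Kazemi (2026) make this lean adjustable. They define $\beta$ as adequacy's share of the summed adequacy and fluency variances. They then find the system weights that attain a target $\beta$ with the largest effective sample size (ESS).

They also explain why one parameter is not enough. The meaning of $\beta$ changes with the error taxonomy. Equal values of $\beta$ produce different scorer preferences on different datasets. Scorer rankings also stay unstable when $\beta$ is fixed, and the authors call for a study of further axes of variation. A practitioner would therefore like to prescribe many things together: the spreads and correlations of all error categories, the outcomes of diagnostic scorer comparisons, and the stability of those comparisons.

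Each prescription is a non-convex constraint on the weights. The existing solver uses the algebra of a single constraint and may visit exponentially many supports. Generic methods for many quadratic constraints take quasi-polynomial time, and their additive guarantees do not control ratios of small variances.

In this work, we give a polynomial-time approximation scheme for arbitrarily many prescriptions. Balances and scorer comparisons become linear constraints if we weight *pairs* of systems. A pair weighting, however, need not resemble any pool. Our main theorem finds one that satisfies all the constraints exactly and is spectrally close to the product of its marginals. We prove that this closeness preserves all variances and the rank-based meta-metrics of all scorers simultaneously.

In summary, we: (1) prove a polynomial-time rounding theorem for product distributions under arbitrary linear constraints; (2) derive simultaneous control of balances, taxonomies, scorer comparisons and their stability, with arbitrarily small loss in ESS; and (3) prove a matching conditional lower bound on the running time.

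## 2 Background and Related Work

### 2.1 Meta-Evaluation and Reweighting

**Meta-metrics.** Pairwise accuracy (PA; Kocmi et al., 2021) is the fraction of system pairs that a scorer orders as humans do. Soft pairwise accuracy (SPA; Thompson et al., 2024) compares permutation $p$-values instead. We weight pairs as Shayegh and Kazemi (2026) do.

**Non-convex reweighting.** Classical calibration constrains weighted means, which gives a convex problem (Deville and Särndal, 1992). Constraints on pairwise statistics are a known computational obstacle in empirical likelihood, where they are linearized (Wood et al., 1996) or replaced through the jackknife (Jing et al., 2009). Robust statistics studies one particular non-convex objective, the norm of the weighted covariance (Zhu et al., 2020; Oliveira et al., 2026). We allow arbitrary linear constraints on the pair distribution, and we need no prior bound on any variance.

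### 2.2 Optimization over Product Distributions

**Sampling and conditioning.** One bounded quadratic form over the simplex has an approximation scheme (Bomze and de Klerk, 2002). With $J$ such forms, the sampling method of Lipton et al. (2003) costs $K^{O(\log J/\varepsilon^2)}$. Conditioning a convex hierarchy (Barak et al., 2011; Brandão and Harrow, 2013) gives a distribution that is nearly a product in total variation, at cost $K^{O(\log K/\varepsilon^2)}$. We measure dependence by maximal correlation (Rényi, 1959), and no logarithm appears in our exponent.

**Ideas we build on.** We count branches with a sum-of-squares potential, as in the multifilters of Diakonikolas et al. (2018, 2020). Selecting a maximally spread solution of a relaxation comes from list-decodable estimation (Karmalkar et al., 2019; Raghavendra and Yau, 2020). Branching on the heavy side of a sparse cut is reminiscent of tangles (Robertson and Seymour, 1991). We also use the Pythagorean inequality of Csiszár (1975).

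## 3 Approach

We first express prescriptions as linear constraints on pairs. We then identify the pair weightings that behave like a pool of systems, and show how to find one.

### 3.1 Pair Weightings

A *weighting* is a probability vector $w$ on $K\ge2$ systems. Write $\mathrm P_{\rm collis}(w)=\|w\|^2$ and $\mathrm{ESS}(w)=1/\|w\|^2$. Let $\sigma(x;w)^2$ be the weighted variance of $x\in\mathbb R^K$.

A *pair weighting* is a symmetric nonnegative matrix $M$ whose entries sum to one. Its marginal is $w=M\mathbf 1$. Define
$$
D(x,y;M)=\sum_{k<l}M_{kl}(x_k-x_l)(y_k-y_l),
$$
and abbreviate
$$
D(x;M)=D(x,x;M)=\sum_kw_kx_k^2-x^\top Mx. \tag{1}
$$
For human scores $t$ and a scorer $s$, put $\bar M_{kl}=M_{kl}/\sum_{i<j}M_{ij}$ and
$$
\begin{aligned}
\mathrm{PA}(s;M)&=\sum_{k<l}\bar M_{kl}\,\mathbf 1\{\operatorname{sgn}(t_k-t_l)=\operatorname{sgn}(s_k-s_l)\},\\
\mathrm{SPA}(s;M)&=1-\sum_{k<l}\bar M_{kl}\,|p^t_{kl}-p^s_{kl}|.
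\end{aligned}
$$
The paired-permutation $p$-value is computed from segment scores $s_{ki}$ as
$$
p^s_{kl}=\Pr_\xi\Big[\sum_i\xi_i(s_{ki}-s_{li})\ge\sum_i(s_{ki}-s_{li})\Big].
$$
The sign vector $\xi$ has the same law for all pairs. This covers the exact test and Monte Carlo tests with shared draws.

At $M=ww^\top$, these definitions give $\sigma(x;w)^2$ and the usual weighted meta-metrics, which we write $\mathrm{PA}(s;w)$ and $\mathrm{SPA}(s;w)$.

A *specification* is a polytope $\mathcal C$ of pair weightings, given by rational linear inequalities. It may combine any number of the following prescriptions on quality aspects $x^1,\dots,x^d\in\mathbb R^K$ and on scorers.

- **Balance:** $D(x^j;M)=\beta_j\sum_iD(x^i;M)$ for all $j$. The adequacy–fluency constraint is the case $d=2$.
- **Covariance shape:** $D(x^i,x^j;M)=\Gamma_{ij}\sum_hD(x^h;M)$ for a given matrix $\Gamma$ of trace one.
- **Scorer outcomes:** bounds on a scorer's PA or SPA, or on its lead over another scorer. These are linear once the common denominator is cleared.

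When aspects are prescribed, we assume that no two systems agree on all of them.

Solving the linear constraints alone is not enough. Consider four systems with aspect scores $(0,0,0)$, $(1,0,0)$, $(0,0,c)$ and $(0,1,c)$. Equal mass on the pairs $\{1,2\}$ and $\{3,4\}$ gives the balance $(\frac12,\frac12,0)$. For a system weighting with $p=w_3+w_4$, however, the third variance is $c^2p(1-p)$, while one of the first two is at most $2p(1-p)$. For large $c$, no system weighting comes near this balance.

### 3.2 Meta-Evaluation's Response to Maximal Correlation

Call $M$ *$\varepsilon$-factorized* if its marginal $w$ satisfies
$$
|x^\top(M-ww^\top)y|\le\varepsilon\,\sigma(x;w)\,\sigma(y;w)\qquad\text{for all }x,y\in\mathbb R^K. \tag{2}
$$
In other words, a pair drawn from $M$ has maximal correlation at most $\varepsilon$. Throughout, $0<\varepsilon\le1/4$.

**Proposition 1 (Variances).** *$M$ is $\varepsilon$-factorized if and only if $|D(x;M)-\sigma(x;w)^2|\le\varepsilon\sigma(x;w)^2$ for every $x$.*

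*Proof.* By (1), the stated condition is the case $y=x$ of (2). Conversely, polarization bounds the left side of (2) by $\frac\varepsilon2\big(\sigma(x;w)^2+\sigma(y;w)^2\big)$. Replace $(x,y)$ by $(\lambda x,y/\lambda)$ and take the infimum over $\lambda>0$. ∎

The same condition controls the rank-based meta-metrics, with errors that do not depend on $K$.

**Proposition 2 (Meta-metrics).** *Let $M$ be $\varepsilon$-factorized with $\mathrm{ESS}(w)\ge3/2$, and let $h=\lceil\log_2(1/\varepsilon)\rceil$. For all human scores and all scorers $s$,*
$$
|\mathrm{PA}(s;M)-\mathrm{PA}(s;w)|=O(\varepsilon h^2),\qquad
|\mathrm{SPA}(s;M)-\mathrm{SPA}(s;w)|=O\Big(\frac{\log h}{h}\Big),
$$
*with absolute constants.* (Proof in Appendix A.1.)

### 3.3 Reweighting as an Optimization Problem

A *cost* is a convex function $\Phi$ on matrices that can be evaluated to any precision in polynomial time. We assume $|\Phi|\le2^L$ on pair weightings, where $L\ge K$ is the input length. The main example is $\Phi(M)=\mathrm P_{\rm collis}(M\mathbf 1)$. The problem is
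$$
\min_w\ \Phi(ww^\top)\quad\text{s.t.}\quad ww^\top\in\mathcal C. \tag{$\mathcal P$}
$$

**Theorem 1 (Rounding to small maximal correlation).** *Suppose $w^\star w^{\star\top}\in\mathcal C$ for an unknown weighting $w^\star$. Given $\varepsilon$ and $\delta>0$, one can compute an $\varepsilon$-factorized $M\in\mathcal C$ with*
$$
\Phi(M)\le\Phi(w^\star w^{\star\top})+\delta
$$
*in either of two ways:*

*(a) deterministically, in time $K^{O(1/\varepsilon)}\operatorname{poly}(L,\log\frac1\delta)$;*

*(b) with probability at least $3/4$, in time $\gamma^{-O(1/\varepsilon)}\operatorname{poly}(L,\frac1\varepsilon,\log\frac1\delta)$, given $\gamma$ such that $\mathrm{ESS}(w^\star)\ge\gamma K$.*

(Proof in Appendix A.4.)

Shayegh and Kazemi (2026) regard weightings with $\mathrm{ESS}<K/2$ as unreliable. In the remaining range, part (b) costs $2^{O(1/\varepsilon)}$ times a fixed polynomial.

**Corollary 1 (Simultaneous control).** *Suppose a weighting $w^\star$ with $\mathrm{ESS}(w^\star)\ge2$ meets a specification, and let $\delta\le1/2$. Within the time bounds of Theorem 1, one can find a single weighting $w$ with $\mathrm{ESS}(w)\ge\mathrm{ESS}(w^\star)-\delta$ such that:*

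- *every prescribed balance holds within a factor $1\pm3\varepsilon$;*
- *every prescribed scorer outcome holds within the errors of Proposition 2.*

*Proof.* Apply Theorem 1 to $\mathrm P_{\rm collis}$ with tolerance $\delta/K^2$, and let $w=M\mathbf 1$. This gives the ESS bound. In particular, $w$ is not a point mass, so the aspects have positive total variance. By Proposition 1, passing from $M$ to $w$ changes a share of that variance by a factor of at most $(1+\varepsilon)/(1-\varepsilon)\le1+3\varepsilon$. Proposition 2 gives the rest. ∎

**Taxonomy dependence.** Take the aspects to be the finest error categories, and prescribe a feasible positive definite shape $\Gamma$. Any taxonomy, with any category weights, defines adequacy as $\sum_jy_jx^j$ and fluency as $\sum_jz_jx^j$. By Proposition 1, the returned weighting has
$$
\beta=(1\pm3\varepsilon)\,\frac{y^\top\Gamma y}{y^\top\Gamma y+z^\top\Gamma z}
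$$
for all nonzero $y,z$ at once. By (2), $\Gamma$ also determines the adequacy–fluency correlation within $O(\varepsilon)$. Two datasets calibrated to the same $\Gamma$ thus agree on both quantities, up to these errors, under every taxonomy.

**Other couplings.** Theorem 1 also covers couplings of two different variables. Take the pairs $(i,j)$ as items, and read $i$ from the first item and $j$ from the second. In a bimatrix game with $\varepsilon$ fixed, this finds in polynomial time an exact correlated equilibrium of maximal correlation at most $\varepsilon$. Its welfare is at least that of the best Nash equilibrium, minus $\delta$.

### 3.4 Our Algorithm

The algorithm has two stages. The first reduces accuracy $\varepsilon$ to a constant spectral gap. The second finds such a gap with a search tree of polynomial size.

**Panels.** Let $m=\lceil20000/\varepsilon\rceil$. A *panel* is a tuple $\omega\in[K]^m$, and $e_\omega\in\mathbb R^K$ is its empirical distribution. Fix a list $R$ of $N$ panels. A pair weighting $P$ on $R$, with marginal $\pi$, induces two pair weightings on systems:
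$$
M(P)=\sum_{\omega,\omega'}P_{\omega\omega'}\,e_\omega e_{\omega'}^\top,\qquad
W(P)=\sum_\omega\pi_\omega\,e_\omega e_\omega^\top .
$$
The first draws one system from each panel of a pair. The second draws both systems from the same panel. Let $\Pi_0$ be the polytope of all $P$ with
$$
M(P)\in\mathcal C,\qquad W(P)_{kl}\ge(1-2/m)\,M(P)_{kl}\quad(k\ne l). \tag{3}
$$
Call $P$ *expanding* if $\sigma(F;\pi)^2\le5000\,D(F;P)$ for all $F\in\mathbb R^N$.

**Lemma 1 (Panel reduction).**

*(a) If $P\in\Pi_0$ is expanding, then $M(P)$ is $\varepsilon$-factorized.*

*(b) If $R=[K]^m$, then $\Pi_0$ contains a product $\nu\nu^\top$ with $M(\nu\nu^\top)=w^\star w^{\star\top}$.*

*(c) If $\mathrm{ESS}(w^\star)\ge\gamma K$, the conclusion of (b) holds with probability at least $3/4$ when $R$ consists of the $K$ constant panels and $\lceil16m^2K^4\gamma^{-m}\rceil$ independent uniform panels.*

(Proof in Appendix A.2.)

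**Search.** For $A,B\subseteq R$, let $P(A,B)$ be the mass of $A\times B$, and let $P(A)=P(A,R)$. A non-expanding $P$ has a sparse cut. We branch on which side of the cut carries most of $\nu$. For a polytope $\Pi$ and a set $A$, define
$$
\begin{aligned}
\Pi^-_A&=\{Q\in\Pi:\ Q(\omega,A)\le\tfrac12Q(\omega)\text{ for all }\omega\},\\
\Pi^+_A&=\{Q\in\Pi:\ Q(\omega,A)\ge\tfrac12Q(\omega)\text{ for all }\omega\}.
\end{aligned}
$$
Every product in $\Pi$ belongs to one of these two children.

Fix a cost threshold $\tau$, and let $H$ denote Shannon entropy in nats. At each node we maximize the concave function
$$
\psi(P)=H(P)-\frac{2\ln N+1}{\delta}\max\{0,\ \Phi(M(P))-\tau\}.
$$
Put $\rho=(10N)^{-5}$.

**Algorithm 1: Search at threshold $\tau$**

1. Start a queue containing $\Pi_0$.
2. If the queue is empty, report failure. Otherwise remove a polytope $\Pi$ from it. If $\Pi$ is empty, repeat this step.
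3. Compute a rational $P\in\Pi$ that maximizes $\psi$ within $\rho^2/200$.
4. Estimate $\psi(P)$ within $1/4$. If the estimate is below $-1/2$, discard $\Pi$ and go to step 2.
5. If $P$ is expanding, return it.
6. Find $S\subseteq R$ with $0<P(S)\le1/2$ and $P(S,S^c)\le P(S)/50$.
7. Set $A=S\cup\{\omega:P(\omega)<\rho\}$. Queue $\Pi_A^-$ and $\Pi_A^+$, and go to step 2.

**Lemma 2 (Polynomial search).** *Algorithm 1 runs in time polynomial in $N$, $m$, $\log(1/\delta)$ and the input length. Any output is an expanding $P\in\Pi_0$ with $\Phi(M(P))\le\tau+\delta$. The algorithm does not fail if $\Pi_0$ contains a product $\nu\nu^\top$ with $\Phi(M(\nu\nu^\top))\le\tau$.* (Proof in Appendix A.3.)

The tree stays small because the entropy losses of two siblings compensate for each other: if one loses very little, the other loses a great deal. Adding the light panels to $A$ prevents long runs of cuts with negligible mass.

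## 4 Additional Analysis

### 4.1 Groups of Systems and Stability

Some quantities involve more than two systems at a time. Call $g:[K]^r\to[0,1]$ a *rank statistic of $c$ score vectors* if it depends only on how those vectors order its $r$ arguments, including ties.

**Theorem 2 (Higher-order control).** *Fix $r\ge2$. Let $\mathcal C$ be a rational polytope of distributions on $[K]^r$ that contains $(w^\star)^{\otimes r}$, and let $\Phi$ be a cost on such distributions. In time $K^{O(r/\varepsilon)}\operatorname{poly}(L,\log\frac1\delta)$, one can find an exchangeable $\mu\in\mathcal C$ with $\Phi(\mu)\le\Phi((w^\star)^{\otimes r})+\delta$ such that:*

*(a) any two disjoint sets of coordinates have maximal correlation at most $\varepsilon$;*

*(b) if $w$ is the marginal of $\mu$, every rank statistic $g$ of $c$ score vectors satisfies*
$$
|\mathbb E_\mu g-\mathbb E_{w^{\otimes r}}g|=O_{r,c}\big(\varepsilon^{2/(c+2)}\big).
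$$
(Proof in Appendix A.5.)

This makes sensitivity to system selection a controllable axis. For two scorers, let $\chi(k,l)$ be the difference of their PA agreement indicators. On a fresh pool of $n$ systems drawn independently from $w$, their PA gap has variance $4\zeta/n+O(n^{-2})$ (Hoeffding, 1948), where
$$
\zeta=\mathbb E_{w^{\otimes4}}\big[\chi(k_1,k_2)\,\big(\chi(k_1,k_3)-\chi(k_3,k_4)\big)\big].
$$
After an affine rescaling, the integrand is a rank statistic of three score vectors. We may therefore add a cap on $\zeta$ for every pair of scorers to the specification in Corollary 1. If the combined specification is feasible, all caps are met within $O(\varepsilon^{2/5})$. The other guarantees persist, because the pair marginal of $\mu$ is $\varepsilon$-factorized.

### 4.2 Sharper Control of SPA

The SPA error in Proposition 2 holds for every possible scorer, but it decays slowly. For scorers named in the input, an additional branching rule gives a linear rate.

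**Theorem 3 (Listed scorers).** *Suppose the input lists any number of scorers, together with the sign vectors of a Monte Carlo permutation test. In time $L^{O(\varepsilon^{-5}\log(1/\varepsilon))}\operatorname{poly}(\log\frac1\delta)$, one can find $M$ as in Theorem 1 with the following additional property. If $\mathrm{ESS}(w)\ge3/2$, then $|\mathrm{SPA}(s;M)-\mathrm{SPA}(s;w)|=O(\varepsilon)$ for every listed scorer $s$.* (Proof in Appendix A.6.)

### 4.3 Optimality

We assume the exponential time hypothesis (ETH) for randomized algorithms. It implies that deciding 3-colorability on $V$ vertices takes time $2^{\Omega(V)}$ (Impagliazzo et al., 2001).

**Theorem 4 (Lower bounds).** *Deciding whether a balance of $d$ aspects is reachable is NP-hard when $d$ is part of the input. Under ETH, there is an absolute constant $c>0$ such that:*

*(a) for each fixed $\gamma\in\{4^{-1},4^{-2},\dots\}$, the task of Theorem 1(b) cannot be solved in time $\gamma^{-c/\varepsilon}\operatorname{poly}(L,1/\varepsilon)$;*

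*(b) for each sufficiently small fixed $\varepsilon$, the task of Theorem 1 cannot be solved in time $O(L^{c/\varepsilon})$;*

*(c) if $M$ must instead be within total variation distance $c$ of $ww^\top$, the task takes time $K^{\tilde\Omega(\log K)}$.*

*Parts (a) and (b) already hold for a single balance prescription, with cost $\mathrm P_{\rm collis}$, $\delta=1/4$ and $L\le K^{O(1)}$.* (Proof in Appendix A.7.)

## 5 Conclusion

System reweighting can control much more than one adequacy–fluency parameter. Any jointly feasible collection of balances, covariance shapes, scorer outcomes and stability caps can be met to fixed accuracy in polynomial time, with arbitrarily small loss in ESS. Maximal correlation makes this possible. It is strong enough to preserve these quantities and, unlike total variation under ETH, it can be made small efficiently.

## Limitations

Our results are worst-case guarantees, and we report no experiments. The constants and polynomial degrees are large. For one constraint on about fifteen systems, the exact solver of Shayegh and Kazemi (2026) remains the practical choice.

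The guarantees assume that some weighting meets the specification, so they do not enlarge what a pool can express. We do not model annotation noise. Theorem 2 caps instability without identifying its empirical cause. Finally, the lower bounds use a growing number of aspects, and we do not claim that the rates for PA, SPA or stability are optimal.

## Appendix A: Proofs

We write $\langle\cdot,\cdot\rangle$ for the entrywise inner product and $\circ$ for the entrywise product. TV denotes total variation distance and KL denotes relative entropy. Pinsker's inequality states that $\mathrm{KL}\ge2\,\mathrm{TV}^2$.

### A.1 Proof of Proposition 2

Discard systems of weight zero and put $\Delta=M-ww^\top$.

**[Block matrices]** Call a 0/1 matrix *blocky* if it is the indicator of $\bigcup_iX_i\times Y_i$, where the $X_i$ are disjoint and the $Y_i$ are disjoint. Entrywise products of blocky matrices are blocky. By (2) and Cauchy–Schwarz, every blocky $B$ satisfies
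$$
|\langle\Delta,B\rangle|\le\varepsilon\sum_i\sqrt{w(X_i)w(Y_i)}\le\varepsilon. \tag{4}
$$

**[Binning]** For a score vector $u$ and an integer $n$, place system $k$ in bin
$$
b(k)=\lfloor n\cdot w\{l:u_l<u_k\}\rfloor\in\{0,\dots,n-1\}.
$$
Let $I_b$ be bin $b$, and let $U_b\subseteq I_b$ contain the systems whose score is below the largest score in $I_b$. The cumulative weights $w\{l:u_l<u_k\}$ at the top and bottom of a bin differ by less than $1/n$. Hence $w(U_b)<1/n$.

Take $n=2^h\ge1/\varepsilon$. Define the *order matrix* $G^u_{kl}=\mathbf 1\{u_k<u_l\}$ and its binned version $\tilde G^u_{kl}=\mathbf 1\{b(k)<b(l)\}$. Their difference is nonnegative and supported on $\bigcup_bU_b\times I_b$. By (4),
$$
\langle ww^\top,G^u-\tilde G^u\rangle\le\varepsilon,\qquad
\langle M,G^u-\tilde G^u\rangle\le2\varepsilon. \tag{5}
$$
Splitting by the first binary digit at which $b(k)$ and $b(l)$ differ writes $\tilde G^u$ as a sum of $h$ blocky matrices. A product of $j$ binned matrices is therefore a sum of $h^j$ blocky matrices. By (5), binning lowers the mass of a product of $j$ order matrices by at most $2j\varepsilon$, under either $M$ or $ww^\top$. Since $h\ge2$,
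$$
|\langle\Delta,G^{u^1}\circ\dots\circ G^{u^j}\rangle|\le(h^j+2j)\varepsilon\le2h^j\varepsilon. \tag{6}
$$

**[Denominators]** The off-diagonal mass of $ww^\top$ is at least $1/3$. That of $M$ differs from it by at most $\varepsilon$, by (4) applied to the identity matrix. Each meta-metric is a ratio in $[0,1]$, so it suffices to compare numerators.

**[PA]** The off-diagonal agreement indicator is
$$
G^t\circ G^s+G^{-t}\circ G^{-s}+B-I,
$$
where the blocky matrix $B$ marks pairs tied in both $t$ and $s$. By (4) and (6), its inner product with $\Delta$ is $O(\varepsilon h^2)$.

**[SPA]** With $u_k=\sum_i(\xi_i-1)s_{ki}$, we have $p^s_{kl}=1-\mathbb E_\xi G^u_{kl}$. Thus $Z=p^t-p^s$ is an average of differences of two order matrices. Let $G^0_{kl}=\mathbf 1\{k<l\}$, which is also an order matrix. Expanding the entrywise power $Z^{\circ j}$ and using (6) gives
$$
|\langle\Delta,G^0\circ Z^{\circ j}\rangle|\le2h(2h)^j\varepsilon .
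$$
On $[-1,1]$, the absolute value has the Chebyshev series
$$
|z|=\frac2\pi-\frac4\pi\sum_{j\ge1}\frac{(-1)^j}{4j^2-1}T_{2j}(z).
$$
Truncating at $j=r$ leaves a uniform error of at most $1/r$. The series coefficients have absolute sum below 2, and the monomial coefficients of $T_{2j}$ have absolute sum at most $9^j$. Hence
$$
|\langle\Delta,G^0\circ|Z|\rangle|\le\frac2r+4h(6h)^{2r}\varepsilon .
$$
Choose $r=\lfloor\ln(1/\varepsilon)/(4\ln(6h))\rfloor$. The bound becomes $O(\log h/h)+4h\sqrt\varepsilon$, which is $O(\log h/h)$. If $r=0$, then $h$ is bounded and the claim is trivial. ∎

### A.2 Proof of Lemma 1

**[Part (a)]** The matrices $M=M(P)$ and $W=W(P)$ have the same marginal $w$. Fix $x$ and let $F_\omega=e_\omega^\top x$. From (1),
$$
D(x;M)=D(x;W)+D(F;P),\qquad
\sigma(x;w)^2=D(x;W)+\sigma(F;\pi)^2 .
$$
The function $D(x;\cdot)$ is a nonnegative combination of off-diagonal entries. So (3) gives $D(x;W)\ge(1-2/m)D(x;M)$, and therefore $D(F;P)\le(2/m)D(x;M)$. Subtracting the two identities and using expansion,
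$$
|\sigma(x;w)^2-D(x;M)|\le5000\,D(F;P)\le\tfrac\varepsilon2D(x;M).
$$
In particular $D(x;M)\le2\sigma(x;w)^2$, and Proposition 1 applies.

**[Part (b)]** Write $w$ for $w^\star$ and take $\nu=w^{\otimes m}$. Then $\sum_\omega\nu_\omega e_\omega=w$, so $M(\nu\nu^\top)=ww^\top$. For $k\ne l$, we have $W(\nu\nu^\top)_{kl}=(1-1/m)w_kw_l$, so (3) holds.

**[Part (c)]** Let $r_\omega=\prod_{i=1}^m(Kw_{\omega_i})$. For a uniform panel and $k\ne l$,
$$
\mathbb E[r_\omega e_\omega(k)]=w_k,\qquad
\mathbb E[r_\omega e_\omega(k)e_\omega(l)]=(1-1/m)w_kw_l .
$$
Since $0\le e_\omega\le1$ and $K\|w\|^2\le1/\gamma$, the second moments of these two variables are at most
$$
\mathbb E[r_\omega^2e_\omega(k)]\le Kw_k^2\gamma^{-m}
\quad\text{and}\quad
\mathbb E[r_\omega^2e_\omega(k)e_\omega(l)]\le K^2w_k^2w_l^2\gamma^{-m}.
$$
Let $n$ be the number of sampled panels and let $\theta=1/(2m)$. Apply Chebyshev's inequality and a union bound over at most $K^2$ sample means. With probability at least $3/4$, all of them lie within $\theta w_k$ or $\theta w_kw_l$, respectively, of their expectations. Variables that involve a system of weight zero vanish identically.

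Give each sampled panel the weight $\nu_\omega=r_\omega/(n(1+\theta))$. Their contribution to $\sum_\omega\nu_\omega e_\omega$ is at most $w$ in every coordinate. Assign the deficit in coordinate $k$ to the constant panel $(k,\dots,k)$. Now $\sum_\omega\nu_\omega e_\omega=w$ exactly, so $\nu$ is a probability vector and $M(\nu\nu^\top)=ww^\top$. Finally, for $k\ne l$,
$$
W(\nu\nu^\top)_{kl}\ge\frac{1-1/m-\theta}{1+\theta}\,w_kw_l\ge(1-2/m)\,w_kw_l .
$$
This is (3). ∎

### A.3 Proof of Lemma 2

**[Work per node]** We use two standard results.

First, the ellipsoid method maximizes an efficiently evaluable concave function over a rational polytope. It returns a rational point of the polytope with error at most $\eta$, in time polynomial in the input length and $\log(1/\eta)$ (Grötschel et al., 1988, applied within the affine hull). This implements step 3.

Second, Cheeger's inequality (Sinclair and Jerrum, 1989) has the following constructive form. If $D(F;P)<g\,\sigma(F;\pi)^2$, then some upper or lower level set $S$ of $F$ has $0<P(S)\le1/2$ and $P(S,S^c)\le\sqrt{2g}\,P(S)$. Step 5 tests whether a rational matrix is positive semidefinite. If it is not, Gaussian elimination supplies such an $F$ with $g=1/5000$. This implements step 6.

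Each branch adds $N$ inequalities with coefficients of constant size. It remains to prove correctness and to count nodes.

**[Correctness]** Let $\Psi(\Pi)=\max_\Pi\psi$. Call a node *kept* if it passes step 4. At a kept node,
$$
-1\le\psi(P)\le\Psi(\Pi)\le2\ln N. \tag{7}
$$
Since $H(P)\le2\ln N$, the first inequality gives $\Phi(M(P))\le\tau+\delta$.

A node containing a product of cost at most $\tau$ has $\Psi\ge0$ and is kept. It either returns an answer or passes that product to a child. Thus the queue cannot run out when such a product exists.

**[Entropy loss]** Let $P^\circ$ be an exact maximizer of $\psi$ on $\Pi$. For $Q\in\Pi$ and $0<\alpha<1$, put $Q_\alpha=(1-\alpha)P^\circ+\alpha Q$. Then
$$
H(Q_\alpha)=(1-\alpha)\big[H(P^\circ)+\mathrm{KL}(P^\circ\|Q_\alpha)\big]+\alpha\big[H(Q)+\mathrm{KL}(Q\|Q_\alpha)\big].
$$
The penalty in $\psi$ is convex, so
$$
\Psi(\Pi)\ge\psi(Q_\alpha)\ge(1-\alpha)\Psi(\Pi)+\alpha\psi(Q)+\alpha\,\mathrm{KL}(Q\|Q_\alpha).
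$$
Rearrange, divide by $\alpha$ and let $\alpha\to0$. This gives
$$
\psi(Q)\le\Psi(\Pi)-\mathrm{KL}(Q\|P^\circ). \tag{8}
$$
By Pinsker's inequality, the computed point $P$ therefore satisfies
$$
\mathrm{TV}(P,P^\circ)\le\rho/20. \tag{9}
$$

**[Counting leaves]** We claim that, if both children of a node are kept, then
$$
e^{2\Psi(\Pi_A^-)}+e^{2\Psi(\Pi_A^+)}\le e^{2\Psi(\Pi)}. \tag{10}
$$
We first check that $A$ is a sparse cut of $P^\circ$. The maximizer $Q$ on $\Pi_A^+$ has $Q(A)\ge1/2$. By (7), (8) and data processing,
$$
2\ln N+1\ge\mathrm{KL}(Q\|P^\circ)\ge\tfrac12\ln\frac1{P^\circ(A)}-\ln2 .
$$
Hence $P^\circ(A)\ge1/(30N^4)\ge1000\eta$, where $\eta=3N\rho$.

We have $P(A\setminus S)\le N\rho$. By (9), replacing $(P,S)$ with $(P^\circ,A)$ changes the mass of the set, the mass within either side, and the total crossing mass by at most $\eta$ each. In particular, $p=P(S)\ge999\eta$.

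Let $x\le y$ be the two numbers $P^\circ(A,A)$ and $P^\circ(A^c,A^c)$, and let $z=1-x-y$. Since $P(S^c,S^c)\ge P(S,S)\ge0.98p$,
$$
x\ge0.98p-\eta\ge0.8p,\qquad z\le p/25+\eta\le p/20\le x/16 .
$$

Each child requires $Q(\omega,B)\le Q(\omega)/2$ for all $\omega$, where $B=A$ for one child and $B=A^c$ for the other. Summing over $\omega\in B$ gives $Q(B,B)\le Q(B,B^c)$.

For $\lambda\ge1$, let $f$ equal $\lambda^{-2}$ on $B\times B$, $\lambda$ on crossing pairs, and $1$ on $B^c\times B^c$. Every $Q$ in the child has $\mathbb E_Q\ln f\ge0$. Jensen's inequality gives
$$
\mathbb E_Q\ln f\le\mathrm{KL}(Q\|P^\circ)+\ln\mathbb E_{P^\circ}f .
$$
Together with (8), this yields
$$
e^{\Psi(\text{child})-\Psi(\Pi)}\le P^\circ(B^c,B^c)+\lambda^{-2}P^\circ(B,B)+\lambda z .
$$
Let $\kappa=\frac19+\frac3{16}<0.3$. For the side with inner mass $x$, the choice $\lambda=3$ bounds the right side by $y+\kappa x$. For the other side, the choice $\lambda=3(y/x)^{1/4}$ bounds it by $x+\kappa\sqrt{xy}$. Since $x\le y$,
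$$
(y+\kappa x)^2+(x+\kappa\sqrt{xy})^2\le x^2+y^2+(4\kappa+2\kappa^2)xy\le(x+y)^2\le1 .
$$
This proves (10).

A single kept child cannot have larger $\Psi$ than its parent. So the sum of $e^{2\Psi}$ over the leaves of the tree of kept nodes is at most $N^4$. By (7), this tree has at most $e^2N^4$ leaves.

**[Bounding the depth]** Consider a step between kept nodes, with computed points $P$ at the parent and $Q$ at the child. Call the step *short* if $\mathrm{TV}(P,Q)<\rho/5$. Two kinds of step are never short.

- In a step to $\Pi_A^+$, we have $Q(A^c,A^c)\le Q(A^c)/2\le1/4$. However, $P(A^c,A^c)\ge0.49-2N\rho\ge0.48$.
- In a step to $\Pi_A^-$ with $P(S)\ge\rho/2$, the inclusion $S\subseteq A$ gives $Q(S,S)-Q(S,S^c)\le0$. However, $P(S,S)-P(S,S^c)\ge0.96P(S)$. Hence $\mathrm{TV}(P,Q)\ge0.24\rho$.

Thus a short step goes to $\Pi_A^-$, from a node with $P(S)<\rho/2$.

Suppose two consecutive steps $P_1\to P_2\to P_3$ are short, and index the sets of steps 6 and 7 accordingly. The second step forces $P_2(S_2)<\rho/2$. Every $\omega\in S_2$ then has $P_1(\omega)<\rho/2+\rho/5<\rho$, so $S_2\subseteq A_1$. The constraints imposed in the first step now give $P_2(S_2,S_2)\le P_2(S_2)/2$. This contradicts the choice of $S_2$.

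At least every second step is therefore not short. For such a step, (9) shows that the two exact maximizers are at distance at least $\rho/10$. By (8) and Pinsker's inequality, $\Psi$ drops by at least $\rho^2/50$. By (7), the depth is $O(\rho^{-2}\log N)$.

With the bound on leaves, the algorithm processes $N^{O(1)}$ nodes, each with a description of polynomial size. ∎

### A.4 Proof of Theorem 1

Choose $R$ by Lemma 1(b) for part (a), and by Lemma 1(c) for part (b). In the second case, condition on the event that $\Pi_0$ contains the promised product.

Run Algorithm 1 with tolerance $\delta/2$ inside a bisection on $\tau\in[-2^L-1,2^L]$. By Lemma 2, a failure implies $\tau<\Phi(w^\star w^{\star\top})$, and a success gives cost at most $\tau+\delta/2$. After $O(L+\log(1/\delta))$ runs, we have a failed threshold and a successful threshold at most $\delta/2$ apart.

The successful run gives an expanding $P\in\Pi_0$ with $\Phi(M(P))\le\Phi(w^\star w^{\star\top})+\delta$. The matrix $M(P)$ lies in $\mathcal C$ and is $\varepsilon$-factorized by Lemma 1(a). The running times follow from Lemma 2 and the two values of $N$. ∎

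### A.5 Proof of Theorem 2

**[Part (a)]** Apply Theorem 1(a) with $[K]^r$ as the set of items. As the specification, take all exchangeable distributions on $[K]^{2r}$ whose first $r$ coordinates have a law $\mu\in\mathcal C$. Use the cost $\Phi(\mu)$. This polytope contains the product of $(w^\star)^{\otimes r}$ with itself.

The two halves of the output have maximal correlation at most $\varepsilon$. By exchangeability, any two disjoint subsets of the first $r$ coordinates can be moved into opposite halves.

**[Part (b)]** Bin each of the $c$ score vectors into $n$ bins as in Appendix A.1. For each vector, record a system's bin $b$ and whether the system lies in $U_b$. This gives each system one of at most $J=(2n)^c$ labels.

The labels determine a comparison unless both systems lie in the same $U_b$. By (4), that event has probability at most $1/n+\varepsilon$ under $\mu$, and the same bound holds under $w^{\otimes r}$. So $g$ agrees with a $[0,1]$-valued function of the labels $Y_1,\dots,Y_r$, except with probability at most $cr^2(1/n+\varepsilon)$ under either law.

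By part (a), the variable $\Pr_\mu[Y_i=y\mid Y_1,\dots,Y_{i-1}]$ has standard deviation at most $\varepsilon\sqrt{\Pr[Y_i=y]}$. Summing over $y$ and then over $i$ shows that the joint law of the labels is within total variation distance $r\varepsilon\sqrt J$ of the product law. Take $n=\lceil\varepsilon^{-2/(c+2)}\rceil$. ∎

### A.6 Proof of Theorem 3

Use $R=[K]^m$ and the notation of Appendix A.1. When step 5 finds an expanding $P$, put $M=M(P)$. Return $P$ only if
$$
|\langle\Delta,G^0\circ|Z|\rangle|\le20\varepsilon
$$
for every listed scorer. This test implies the claimed SPA bound. If a scorer fails it, branch as follows.

**[A simpler matrix]** Replace $Z$ by its average $Z'$ over $r=\lceil\varepsilon^{-2}\rceil$ sign vectors. For independent draws, each entry has expected absolute error at most $\varepsilon$. Hence some choice has $\langle M+ww^\top,|Z-Z'|\rangle\le2\varepsilon$, and enumeration finds it in time $L^{O(r)}$.

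Next, bin all $2r+1$ order matrices in $G^0\circ|Z'|$, and call the result $X$. Since $M$ is $\varepsilon$-factorized, (5) shows that this adds an error of at most $9\varepsilon$ under $M+ww^\top$. Therefore $|\langle\Delta,X\rangle|\ge9\varepsilon$. The matrix $X$ has entries in $[0,1]$. It has at most $J=(2/\varepsilon)^{2r+1}$ distinct rows and at most $J$ distinct columns.

**[Branching]** For any weighting $v$,
$$
\langle\Delta,X\rangle=\langle M-vv^\top,X\rangle+(v-w)^\top Xv+w^\top X(v-w).
$$
Consider the functional $M'\mapsto\langle M',X\rangle$, and the functionals $M'\mapsto y^\top M'\mathbf 1$ for the rows and columns $y$ of $X$. By the identity, one of these at most $2J+1$ functionals differs by at least $3\varepsilon$ between $vv^\top$ and $M$.

Create one child for each functional and each sign. In that child, require the functional to pass a threshold that is a multiple of $\varepsilon$ and lies between $2\varepsilon$ and $3\varepsilon$ from its current value. Every product in the node survives in some child. The new coefficients have bit length polynomial in $1/\varepsilon$.

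**[Counting]** Each functional is the expectation of a $[0,1]$-valued function of a panel pair. Every point of a new child is thus at total variation distance at least $2\varepsilon$ from $P$. Since $\rho\le\varepsilon$, the new steps are not short, and the depth bound is unchanged. By (8) and (9), each new child lowers $\Psi$ by at least $\varepsilon^2$.

Put $\lambda=\varepsilon^{-2}\ln(4J+2)\ge2$. The sum of $e^{\lambda\Psi}$ over the new children is at most its value at the parent. By (10), the same holds for the kept children of the original branching rule. The number of leaves is therefore at most
$$
(eN^2)^\lambda=K^{O(\varepsilon^{-5}\log(1/\varepsilon))}.
$$
The bisection of Appendix A.4 completes the proof. ∎

### A.7 Proof of Theorem 4

**[Construction]** Split the vertices of a graph into $n\ge12$ blocks of size $b$, padding with isolated vertices. Through a fixed surjection $\{0,1\}^2\to\{1,2,3\}$, each string $u\in\{0,1\}^{2b}$ encodes a coloring of a block. Create one system $(i,u)$ for each block and string, so that $K=n4^b$.

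Two systems from different blocks *conflict* if their combined coloring has a monochromatic edge. The graph is 3-colorable exactly when one system can be chosen from each block without conflicts.

Let $a=-(n-3)/(n-1)$. We use two kinds of aspect, each with a target variance.

1. For each block $i$ and each $\alpha\in\{0,1\}^{2b}$, one aspect equals $(-1)^{\alpha\cdot u}$ on $(i,u)$ and $0$ outside the block. Its target is $V_1=(n-1)/n^2$.
2. For each conflicting pair, one aspect equals $a$ on those two systems, $1$ on the other systems of their two blocks, and $0$ elsewhere. Its target is $V_2=2(n-2)/n^2$.

Prescribe the balance proportional to these targets. The first kind of aspect distinguishes all systems, and $L\le K^{O(1)}$.

**[A coloring gives the balance]** Put weight $1/n$ on each chosen system, so that $\mathrm{ESS}=n=4^{-b}K$. Aspects of the first kind have variance $V_1$.

Suppose an aspect of the second kind takes the values $y,z$ on the systems chosen from its two blocks. Its variance is
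$$
\frac{(n-1)(y^2+z^2)-2yz}{n^2}.
$$
This equals $V_2$ at $(1,1)$, $(a,1)$ and $(1,a)$, so the balance is met exactly. At the excluded pair $(a,a)$, it equals $a^2V_2$.

**[An approximate balance gives a coloring]** Suppose every variance is within a factor $1\pm\theta$ of $\lambda$ times its target. Here $\lambda>0$ and $\theta=c_1/n$, for a small absolute constant $c_1$. Let $p_i$ be the weight of block $i$ and put $v=\lambda V_1$. The aspects with $\alpha=0$ give
$$
p_i(1-p_i)=(1\pm\theta)v .
$$
If some $p_i>1/2$, then $(1+\theta)v\ge(1-p_i)/2\ge(n-1)(1-\theta)v/2$, which is impossible. So $(1-\theta)v\le p_i\le2(1+\theta)v$ for all $i$, and hence $p_i\le3/n\le1/4$. The function $p(1-p)$ has slope at least $1/2$ on $[0,1/4]$. It follows that
$$
p_i=\frac{1+O(\theta)}n,\qquad\lambda=1+O(\theta).
$$

Let $z_\alpha$ be the mean of $(-1)^{\alpha\cdot u}$ conditional on block $i$. The corresponding variance is $p_i-p_i^2z_\alpha^2$. Comparing it with the case $\alpha=0$ gives $1-z_\alpha^2=O(n\theta)$. By Parseval's identity, the average of $z_\alpha^2$ over $\alpha$ is the collision probability within the block. Some system therefore carries a $1-O(n\theta)$ fraction of the block's weight. Choose one such system from each block.

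Suppose two chosen systems conflict, and consider their aspect. Its mean is $2a/n+O(\theta)$. Since $1-a^2=O(1/n)$, its second moment is $2a^2/n+O(\theta/n)$. Its variance is therefore $a^2V_2+O(\theta/n)$. By assumption, the variance is also $V_2+O(\theta/n)$. But $(1-a^2)V_2\ge3/n^2$, while $\theta/n=c_1/n^2$. This is a contradiction for small $c_1$.

The chosen systems thus give a proper coloring. Taking $b=1$ proves NP-hardness.

**[Parts (a) and (b)]** Let $\varepsilon\le c_1/(3n)$. On a colorable instance, an algorithm for Theorem 1 returns a marginal with $\mathrm P_{\rm collis}\le1/n+1/4$, which is not a point mass. As in Corollary 1, its balance is correct within a factor $1\pm3\varepsilon$, so it yields a coloring. Running the algorithm with a time limit and checking the coloring decides 3-colorability.

For (a), fix $b$ with $\gamma=4^{-b}$, and take $n=\lceil V/b\rceil$ and $\varepsilon=c_1/(3n)$. The instance has polynomial size, and $\gamma^{-c/\varepsilon}=2^{O(cV)}$.

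For (b), fix $n=\lfloor c_1/(3\varepsilon)\rfloor$ and take $b=\lceil V/n\rceil$. Building the instance takes time $2^{O(\varepsilon V)}$, and $L^{c/\varepsilon}=2^{O(cV)}$.

For large $V$, the constants in these exponents are absolute. Both bounds contradict ETH when $c$ is small enough and, in (b), $\varepsilon$ is small enough.

**[Part (c)]** Braverman et al. (2017) prove the following under ETH, for an absolute constant $\varepsilon_0>0$. It takes time $K^{\tilde\Omega(\log K)}$ to distinguish a $K$-vertex graph with an $n$-clique from one whose $n$-vertex subgraphs all have density at most $1-\varepsilon_0$.

Let $B$ be the adjacency matrix of the complement graph. Specify $\langle M,B\rangle=0$ and $w_k\le1/n$ for all $k$. The uniform weighting on an $n$-clique gives a product in this polytope. Any member with $\mathrm{TV}(M,ww^\top)\le c$ has $w^\top Bw\le c$.

This quadratic form is concave along every direction that transfers weight between two coordinates, because $B$ is nonnegative with zero diagonal. We can therefore push the coordinates to $0$ or $1/n$, one at a time, without increasing it. The result is a set of $n$ vertices with at most $cn^2$ ordered non-adjacent pairs. For small $c$, this distinguishes the two cases. ∎
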